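\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dfc}{def}

\title{The Order of the Sequential Price of Anarchy\\ for Affine Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a singleton congestion game, each player picks one resource from her own list. We determine, up to constant factors, how inefficient the worst pure subgame-perfect equilibrium can be when $n$ players move in turn and latencies are affine with nonnegative coefficients. For unweighted players, the sequential price of anarchy is $\Theta(n^{\gamma})$, where $\gamma=(3-\sqrt5)/2\approx0.382$ is the inverse square of the golden ratio. Previously it was known only to lie between a constant and $n-1$. Our lower bound uses identical resources and history-dependent tie-breaking. For weighted players, the order is $\Theta(n)$ with uniform costs and $\Theta(n^{2/3})$ with proportional costs. The latter lower bound holds for every equilibrium of the instance. With proportional costs on identical parallel links, the order is $\Theta(\sqrt n)$.
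\end{abstract}

\section{Introduction}

Van den Bosse, Uetz and Walter~\cite{BUW} computed the price of anarchy of weighted affine congestion games with two players, and found that moving in turn improves the worst case. For many players this advantage is lost in network routing games~\cite{CJKU}, where one path can overlap with many others. This paper asks whether it survives in load balancing, where each player uses a single resource, and how the answer depends on weights. We begin with the model.

\paragraph{Problem definition.}
A \emph{singleton congestion game} has players $1,\dots,n$ and a finite set $R$ of resources. Player $i$ has a weight $w_i>0$ and a nonempty set $R_i\subseteq R$ of \emph{options}. The game is \emph{unweighted} if all weights are $1$, and \emph{symmetric} (or a game on \emph{parallel links}) if $R_i=R$ for all $i$. A profile $A=(A_1,\dots,A_n)$ with $A_i\in R_i$ puts the load $x_r(A)=\sum_{i:A_i=r}w_i$ on resource $r$. Unless stated otherwise, $r$ has an affine latency $\ell_r(x)=\alpha_r+\beta_rx$ with $\alpha_r,\beta_r\ge0$. Player $i$ \emph{pays} $L_i(A)=\ell_{A_i}(x_{A_i}(A))$. As in~\cite{BUW}, we consider \emph{uniform} and \emph{proportional} costs, with totals
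\[
C^{\mathrm{uni}}(A)=\sum_iL_i(A)\qquad\text{and}\qquad C^{\mathrm{prop}}(A)=\sum_iw_iL_i(A).
\]
We write $C$ when the choice is clear. The two versions have the same equilibria.

\paragraph{Equilibria.}
The players move in the order $1,\dots,n$. A \emph{history} is a sequence $(A_1,\dots,A_k)$ of moves, and a strategy of player $i$ selects an option after every history of length $i-1$. The strategies form a \emph{subgame-perfect equilibrium} if after every history the prescribed move minimizes what the mover finally pays, given the strategies of the later players. Below, \emph{equilibrium} always means this notion. Ties may be broken differently after different histories.

In a profile $A$, call player $i$ \emph{deterred} if for each $r\in R_i\setminus\{A_i\}$ the subgame after $(A_1,\dots,A_{i-1},r)$ has an equilibrium in which she pays at least $L_i(A)$. These subgames are disjoint, so their equilibria can be combined. Hence a profile in which everybody is deterred is an equilibrium outcome.

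\paragraph{Price of anarchy.}
The \emph{sequential price of anarchy}~\cite{PST} of a class of games is the supremum of $C(A)/C(O)$, where $A$ is an equilibrium outcome and $O$ is a profile of minimum total cost in a game of the class. If $C(O)=0$ then also $C(A)=0$, and we disregard such games.

\paragraph{Contribution and known results.}
For simultaneous play in affine congestion games, pure Nash equilibria are within a factor $5/2$ of optimal without weights~\cite{AAE,CK}, and within $(3+\sqrt5)/2$ with weights and proportional costs~\cite{AAE}. The factor $5/2$ is tight already for singleton games~\cite{CFKKM}.

For sequential play in unweighted singleton games, the best bounds we are aware of are those of de Jong and Uetz~\cite{JU}: an asymptotic lower bound of $2+1/e\approx2.37$, an upper bound of $n-1$, and the value $4/3$ for symmetric games. These bounds leave open whether the sequential price of anarchy is bounded, and even whether it ever exceeds $5/2$. Correa et al.~\cite{CJKU} proved a lower bound of $\Omega(\sqrt n)$ for symmetric network routing games. For weighted games with two players and arbitrary action sets, the values are $2$ for uniform and $3/2$ for proportional costs~\cite{BUW}.

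Our main result is that the unweighted singleton case has order $n^\gamma$, where
\[
\gamma=\frac{3-\sqrt5}{2},\qquad\text{so that}\qquad 3-\gamma=\frac1\gamma .
\]
So sequential load balancing can be polynomially inefficient, even on identical resources. Its worst case is still polynomially better than that of network routing, a separation that does not occur for simultaneous play. With weights and proportional costs the exponent rises to $2/3$, whereas for simultaneous play only the constant changes. Table~\ref{tab} collects the results.

\begin{table}[H]
\caption{Lower bounds (lb) and upper bounds (ub) on the sequential price of anarchy of affine singleton games with $n$ players.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c|c|l}
\textbf{Games}&\textbf{Cost}&\textbf{Old lb}&\textbf{New lb}&\textbf{New ub}&\textbf{Old ub}&\textbf{Result}\\\hline
unweighted&&$2+1/e$~\cite{JU}&$\Omega(n^\gamma)$&$O(n^\gamma)$&$n-1$~\cite{JU}&Thm.~\ref{thm:main}\\
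weighted&uni&&$n$&$4n$&&Thm.~\ref{thm:uni}\\
weighted&prop&&$\Omega(n^{2/3})$&$O(n^{2/3})$&&Thm.~\ref{thm:prop}\\
weighted, ident.\ links&prop&&$\Omega(\sqrt n)$&$1+\sqrt n$&&Thm.~\ref{thm:links}
\end{tabular}
\end{table}

Ties cannot be avoided in the unweighted lower bound. Milchtaich~\cite{M} showed that in an unweighted singleton game some equilibrium outcome is a Nash equilibrium, so a game with a unique outcome has ratio at most $5/2$. Groenland and Sch\"afer~\cite{GS} study the role of ties further. Our bound of $\Omega(n^{2/3})$ shows that with weights even the best equilibrium can be polynomially inefficient.

Sustaining a bad outcome by letting later players punish deviations is the idea behind~\cite{CJKU}, and history-dependent tie-breaking was used for unrelated machines in~\cite{CGMMP}. The obstacle in our setting is that a punisher pays exactly the same latency as her victim. We overcome it by a recursive system of threats. The upper bounds show that this is optimal up to constants, by following long sequences of deviations through the game tree.

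\paragraph{Outline.}
Sections~\ref{sec:unw}, \ref{sec:w} and~\ref{sec:sym} state the results for unweighted, weighted and symmetric weighted games, and prove the lower bounds. Section~\ref{sec:ub} proves the upper bounds. Section~\ref{sec:end} lists some remaining questions.

\section{Results for unweighted games}
\label{sec:unw}

\begin{theorem}\label{thm:main}
The sequential price of anarchy of unweighted affine singleton games with $n$ players is $\Theta(n^\gamma)$. The lower bound holds even if $\ell_r(x)=x$ for all $r$.
\end{theorem}

The same proofs cover higher degrees and the makespan objective.

\begin{theorem}\label{thm:poly}
Fix an integer $d\ge1$. For unweighted singleton games whose latencies are polynomials of degree at most $d$ with nonnegative coefficients, the sequential price of anarchy is $\Theta(n^{d\gamma})$. This remains true if $C(A)$ is replaced by $\max_iL_i(A)$.
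\end{theorem}

We first describe the lower bound informally. The resources are split into groups of size about $T$, each with about $T$ players of its own who move late. To punish a deviation to a resource $q$, players with access to all groups fill up the rest of the group of $q$. The group's own players are then willing to pile up on $q$. The fillers pay some amount $\Delta$ less than the deviator, so a weaker threat of the same kind keeps them in line. A threat of $T$ thus takes $T/\Delta$ rounds of about $T^2$ fillers each. If every group is itself a copy of the construction, with about $T$ players, we can take $\Delta\approx T^\gamma$. The total of $T^{3-\gamma}$ players explains the equation for $\gamma$.

\paragraph{Nested games.}
In this section all latencies are $\ell_r(x)=x$, and a game may start with a vector of nonnegative integer \emph{initial loads}. A game is \emph{nested} if for all $i<j$ the set $R_j$ is contained in $R_i$ or disjoint from it. Given loads $y$, a player $i$ on resource $A_i$ is \emph{content} if $y_{A_i}\le y_r+1$ for all $r\in R_i$. The next lemma is in the spirit of~\cite{M}. It applies to a single player, whether or not the others are content.

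\begin{lemma}\label{lem:content}
In any profile of a nested game, every content player is deterred.
\end{lemma}

\begin{proof}
We use induction on the number of players. Let $i$ be content and pay $c$, and move her to another option $r$. Now all loads in $R_i$ are at least $c-1$, and the load of $r$ is at least $c$. Let the later players make unilateral improving moves until all of them are content. This process terminates~\cite{R}. By nestedness, a move that starts in $R_i$ ends in $R_i$, so it starts at a resource of load at least $c+1$. Both load bounds are therefore preserved. By induction, the result is an equilibrium outcome of the subgame after the deviation.
\end{proof}

To insert a player \emph{greedily} into a set $S$ means to place her on a least loaded resource of $S$. By default, $S$ is her set of options. Afterwards, everybody on that resource whose options lie in $S$ is content, and content players on other resources stay content. In particular, inserting all players of a nested game greedily in reverse order gives an equilibrium outcome.

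For a game $\Gamma$, let $[m]\Gamma$ be the game with $m$ additional players who move first and may use all resources. For loads $x$ and an integer $b$, let $\dfc_b(x)=\sum_r(b-x_r)^+$ be the \emph{deficit} below level $b$. A nested game $\Gamma$ is \emph{$(T,K)$-punishing} if the following holds for all initial loads $x$, integers $b$ and resources $q$:
\begin{quote}
If $m\ge K+\dfc_b(x)$, then $[m]\Gamma$ has an equilibrium in which $q$ ends with load at least $b+T$.
\end{quote}
A game without players is $(1,1)$-punishing. Indeed, after $m-1$ greedy insertions all loads are at least $b$. Then $q$ either has load at least $b+1$ or can receive the last player.

\begin{lemma}\label{lem:amp}
Let $1\le\Delta\le T$ be integers, and let $\Gamma$ be $(\Delta,T)$-punishing with $g$ resources and $p$ players. Put
\[
M=p+3T\qquad\text{and}\qquad\rho=2+T(M+2g)/\Delta .
\]
Then every disjoint union $\Gamma^*$ of copies of $[M]\Gamma$ is $(T,\rho T+1)$-punishing.
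\end{lemma}

\begin{proof}
Fix $b$. With $m$ additional players left to move and current loads $x$, call $m-\dfc_b(x)$ the \emph{slack}. We prove the following statement by induction on $m$. The lemma is the case $u=b+T$.
\begin{quote}
Let $u\in[b,b+T]$ be an integer. If the slack is at least $\rho(u-b)+\mathbf 1[x_q<b]$, then $[m]\Gamma^*$ has an equilibrium in which $q$ ends with load at least $u$.
\end{quote}
This is trivial if $x_q\ge u$. If $u=b$, greedy insertion in reverse order brings all loads to at least $b$. So let $u>\max\{b,x_q\}$.

Let $G$ be the resource set of the copy that contains $q$. We call the $m$ additional players \emph{global}, the first $M$ players of this copy \emph{local}, and its other $p$ players \emph{inner}. Global players outrank local ones, and both outrank inner ones.

\medskip\noindent\textbf{The profile.}
First put $(b-x_q)^+$ global players and $u-\max\{b,x_q\}\le T$ local players on $q$, so that its load is $u$. We call them \emph{stackers}. Then proceed as follows, with a number $j$ specified below.
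\begin{enumerate}[nosep]
\item Insert the inner players and the players of the other copies greedily in reverse order.
\item Insert $j$ global players, the \emph{fillers}, greedily into $G$.
\item Insert all unplaced local players greedily.
\item Insert all unplaced global players greedily.
\end{enumerate}
There is one exception. If a player is inserted at $q$ while $q$ holds a stacker who outranks her, she replaces one such stacker, who becomes unplaced. A replacement changes no load, so $q$ ends with load at least $u$. Global players are interchangeable, and so are local players. We let the remaining stackers be the first movers of their rank, and let the fillers follow the global stackers in order of insertion.

Let $M'\le M$ be the number of unplaced local players after step~1. Imagine inserting players greedily into $G$ forever from that point, without replacements. Let $c_1\le c_2\le\cdots$ be the loads of the chosen resources just after these insertions. The minimum load in $G$ after $i$ insertions is $c_{i+1}-1$. We take the least $j\ge0$ such that
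\begin{equation}\label{eq:j}
c_{j+1}>u-\Delta\qquad\text{or}\qquad c_{j+M'+1}\ge u .
\end{equation}

\medskip\noindent\textbf{The number of fillers.}
Suppose $j>0$. By minimality, $c_j\le u-\Delta$ and $c:=c_{j+M'}<u$. In particular, steps~2 and~3 do not use $q$. Put $u'=\max\{b,c\}<u$, and let $f$ be the number of $i\le j$ with $c_i>b$. We claim that
\begin{equation}\label{eq:waste}
f+2\le\rho(u-u').
\end{equation}
This is clear if $f=0$. Otherwise $u'=c$. Let $e\le g$ be the number of resources that receive a filler, so that $f\le eT$. Each of them has load at most $u-\Delta$ after step~2 and at least $c-1$ after step~3. Hence $e(c-1-u+\Delta)\le M$, and so
\[
e\Delta\le M+g(u-c+1)\le(M+2g)(u-c).
\]
This proves~\eqref{eq:waste}.

In the actual order of play, a filler meets at most the load that she met when she was inserted. So all but $f$ of the fillers reduce $\dfc_b$ by one, at resources other than $q$. Thus $(b-x_q)^++j\le\dfc_b(x)+f\le m$, and there are enough global players for the construction. For $j=0$ this is immediate.

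\medskip\noindent\textbf{Everybody is deterred.}
The players inserted in steps~1, 3 and~4 end up content, so Lemma~\ref{lem:content} applies to them. Moreover, each remaining stacker is content or pays exactly $u$. Indeed, if an insertion raises the load of $q$, then no remaining stacker outranks the inserted player, so all of them become content and stay so. It remains to treat the stackers who pay $u$, and the fillers.

\emph{Local stackers.} If the second condition in~\eqref{eq:j} holds, all loads in $G$ are at least $u-1$ after step~3, so these stackers are content. Otherwise step~3 makes no replacement, and all loads in $G$ are at least $u-\Delta$ after step~2. At that point $G$ holds $p$ inner players and at most $T$ local ones. So when the first local player actually moves, the deficit of $G$ below $u-\Delta$ is at most $p+T$. After a deviation by a local stacker, at least $M-T=T+(p+T)$ local players remain. Since $\Gamma$ is $(\Delta,T)$-punishing, the rest of this copy has an equilibrium in which the deviator pays at least $u$. The other copies are independent of it.

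\emph{Global stackers.} If one exists, then $x_q<b$, so the initial slack is at least $\rho(u-b)+1$. The prescribed moves of global stackers preserve the slack. A deviation to $r$ lowers it by at most one, and preserves it if the load of $r$ is still below $b$ afterwards. The induction hypothesis, for $r$ and $u$, deters the deviation.

\emph{Fillers.} A filler whose resource receives a player in step~4 is content. Any other filler pays at most $c\le u'$. By~\eqref{eq:waste}, the slack after her deviation is at least $\rho(u-b)-f-1\ge\rho(u'-b)+1$. The induction hypothesis, for $u'$, deters the deviation.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $c_0=216^2$. For all positive integers $T$ and $E$ there is a nested game $B$ with $g\in[6ET,8ET]$ resources and at most $g/E$ players, who can be assigned to distinct resources, such that every disjoint union of copies of $B$ is $(T,c_0E^2T^{1/\gamma})$-punishing.
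\end{lemma}

\begin{proof}
We use induction on $T$. Let $z=(T/(16c_0E^2))^\gamma$. If $z<1$, let $\Delta=1$ and let $B'$ be a single resource without players. Otherwise let $\Delta=\lfloor z\rfloor\le T/16$, and let $B'$ be the game for the parameters $\Delta$ and $4E$. In both cases $\Delta\ge z/2$, the game $B'$ has at most $2ET$ resources, and unions of its copies are $(\Delta,T)$-punishing.

Let $\Gamma$ be such a union with $g\in[6ET,8ET]$ resources. It has $p\le g/(4E)$ players. The game $B=[p+3T]\Gamma$ has $2p+3T\le g/E$ players, and the new players can take distinct unused resources. Lemma~\ref{lem:amp} applies with $M\le g$. Using $\gamma<1/2$, we get
\[
\rho T+1\le3T+\frac{24ET^3}{\Delta}\le\frac{27ET^3}{\Delta}\le54E(16c_0E^2)^\gamma T^{3-\gamma}\le216\sqrt{c_0}\,E^2T^{1/\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:poly}]
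For $n\ge80c_0$, put $T=\lfloor(n/(80c_0))^\gamma\rfloor$, $K=4c_0T^{1/\gamma}$ and $k=\lceil K/T\rceil$. Let $\Gamma^*$ consist of $k$ copies of the game in Lemma~\ref{lem:rec} with $E=2$. The game $[2kT]\Gamma^*$ has at most $10kT\le20K\le n$ players. Add players with private resources to reach exactly $n$.

Assign the players of $\Gamma^*$ to distinct resources. This leaves at least $6kT$ of its resources unused, so there is a profile in which everybody pays $1$. Now instead let the first $kT$ players form $k$ piles of size $T$ on unused resources, and give each of the next $kT$ players an unused resource of her own. The players in the piles are deterred, since $\Gamma^*$ is $(T,K)$-punishing (take $b=0$) and $kT\ge K$. All others pay $1$ and are content. So in an equilibrium outcome, $kT=\Omega(n)$ players pay $T=\Omega(n^\gamma)$.

Replacing every latency $x$ by $x^d$ preserves the equilibria, and gives Theorem~\ref{thm:poly}'s lower bound for both objectives.
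\end{proof}

\section{Results for weighted games}
\label{sec:w}

\subsection{Uniform costs}

\begin{theorem}\label{thm:uni}
With uniform costs, the sequential price of anarchy of weighted affine singleton games with $n$ players lies between $n$ and $4n$. The lower bound holds on two parallel links.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uni}]
We use a variant of the instance in~\cite[Theorem~7]{BUW}. The two links have latencies $x$ and $1$. Player~1 has weight $1$ and all others have weight $\varepsilon$. If player~1 takes the first link, all others take the second. She pays $1$ on either link, so this is an equilibrium outcome, of cost $n$. Exchanging the links gives cost $1+(n-1)^2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

For $n=2$ this meets the upper bound for symmetric sequential games with uniform costs in~\cite[Table~2]{BUW}, where the value was left between $1.4$ and $2$.

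\subsection{Proportional costs}

\begin{theorem}\label{thm:prop}
With proportional costs, the sequential price of anarchy of weighted affine singleton games with $n$ players is $\Theta(n^{2/3})$. Moreover, there are such games, with a fixed order of play, in which every equilibrium outcome costs $\Omega(n^{2/3})$ times the optimum.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:prop}]
Let $J\ge1$ be an integer and $H=4^J$. The game has stages $j=J,J-1,\dots,0$, played in this order. Put
\[
k_j=8^J2^{-j},\qquad W_j=8^{-j},\qquad u_j=W_j/k_j .
\]
Stage $j$ has a resource $F_j$ with latency $Hx/W_j$. It also has $k_j$ \emph{homes}, where home $l$ has latency $l/(k_j+1)+x/u_j$. In addition, there is a resource $F_{J+1}$ of constant latency $2H$ and an \emph{exit} of constant latency $3$. The players of stage $j$ are, in order:
\begin{itemize}[nosep]
\item \emph{workers} $l=1,\dots,k_j$ of weight $u_j$, who may use home $l$ or $F_j$;
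\item \emph{blockers} $l=1,\dots,k_j$ of weight $2u_j$, who may use home $l$ or the exit;
\item a \emph{guard} of weight $Hu_j$, who may use any home of the stage or $F_{j+1}$.
\end{itemize}

Call stage $j$ \emph{armed} if $j=J$ or if all workers of stage $j+1$ have chosen $F_{j+1}$. In an armed stage, the guard pays at least $H+4$ on $F_{j+1}$. This is clear for $j=J$, and otherwise follows from $H^2u_j/W_{j+1}=8\cdot2^{J+j}$. On a home she pays less than $H+4$. No later player can use her options, so she takes a home of least current latency.

Suppose that worker $l$ is the first worker of an armed stage to choose her home, and consider any equilibrium from there. A blocker whose home holds a worker would pay more than $3$ at home, so she takes the exit. In particular, the guard will find home $l$ at latency below $2$. A blocker whose home is empty would raise its latency to a value in $(2,3)$. The guard would not join her, so she takes her home. The guard therefore chooses among the homes that hold a worker, and home $l$ is the best of these. So worker $l$ pays more than $H$.

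If instead all workers choose $F_j$, then stage $j-1$, if it exists, is armed. Its guard avoids $F_j$, and the workers pay exactly $H$. By backward induction on $l$, a worker of an armed stage chooses $F_j$ whenever all earlier workers of the stage did. Hence in every equilibrium all stages are armed, and the workers of stage $0$ alone contribute $HW_0=H$ to the cost.

For comparison, send the workers home, the blockers to the exit, and the guard of stage $j$ to $F_{j+1}$. The workers and blockers of stage $j$ contribute at most $8W_j$. Its guard contributes $H^3u_j^2/W_{j+1}=8\cdot2^{-j}$ if $j<J$, and $2H^2u_J=2\cdot2^{-J}$ if $j=J$. The total is less than $26$. There are at most $5\cdot8^J=5H^{3/2}$ players, and players with private resources of latency $0$ fill the gaps between these sizes.
\end{proof}

\section{Results for symmetric weighted games}
\label{sec:sym}

Without weights, parallel links have sequential price of anarchy $4/3$~\cite{JU}. One heavy player is enough to make it unbounded.

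\begin{theorem}\label{thm:links}
With proportional costs, the sequential price of anarchy of weighted $n$-player games on parallel links with identical affine latencies is $\Theta(\sqrt n)$. The lower bound holds even if all players but the last have weight $1$.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:links}]
Let $N=n-1\ge20$ and $H=\lfloor\sqrt{N/5}\rfloor$. There are $m=N-H^2$ links of latency $x$. The first $N$ players have weight $1$ and the last has weight $H$.

Consider a history with $k$ unit players left, $e$ empty links and $o$ links of load $1$, where $e\le k<2e+o$. We claim that for every link $r$ of load $1$ there is an equilibrium in which the heavy player joins $r$ and the remaining unit players pay at most $2$.

We use induction on $k$. Let the unit players first take all empty links, and then distinct links of load $1$ other than $r$. Then $r$ is a best choice for the heavy player. A unit player who deviates to a nonempty link pays at least $2$. Moves to empty links preserve $e\le k<2e+o$. So by induction, a player who deviates to an empty link can be made to pay $H+1$. This proves the claim.

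Now let the first $H^2$ players fill $H$ links to load $H$, one link after the other, and let the next player take an empty link $r$. After any of these $H^2+1$ players moves to an empty link, we have $o\ge1$ and
\[
e\le m-1\le k\le N-1\le2(m-H-1)\le2e ,
\]
so the claim applies. Complete the profile by the equilibrium that it gives for $r$. The first $H^2+1$ players pay at most $H+1$. Each of their deviations leads to an empty link or to a link of load $H$, so they are deterred. The outcome costs at least $H^3$. Isolating the heavy player and placing at most two unit players on every other link costs at most $H^2+2N$.
\end{proof}

\section{Deviation based proofs}
\label{sec:ub}

Fix an equilibrium with outcome $A$, and an optimal profile $O$. The \emph{value} of the player who moves after a history is what she pays if everybody follows the equilibrium from there. We repeatedly use the following consequence of subgame perfection.
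\begin{quote}
$(*)$ If a player of value $v$ moves to an option $r$ and all later players follow the equilibrium, then $r$ ends with latency at least $v$. Every later player who joins $r$ has value at least $v$.
\end{quote}
A move is \emph{admissible} if the latency of the chosen resource just after the move is at most the mover's value. Equilibrium moves are admissible. A history is admissible if all its moves are, so it may contain many deviations. A \emph{continuation} of an admissible history $h$ is a sequence of admissible moves that completes $h$ to a profile. Every admissible history has one.

\paragraph{Sparse sets.}
For $U\subseteq R$, let $P(U)$ be the set of players with an option in $U$, and let $N(U)$ be their total weight. Each application below assigns \emph{speeds} $s_r\in(0,\infty]$ to the relevant resources, and we write $s(Z)=\sum_{r\in Z}s_r$. For $\kappa>0$, call $U$ \emph{$\kappa$-sparse} if
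\[
N(U)-N(U\setminus Z)\le\kappa s(Z)\qquad\text{for all }Z\subseteq U .
\]
The left side is the weight of those players of $P(U)$ whose options in $U$ all lie in $Z$, so this is a Hall-type condition. A \emph{$\kappa$-core} of a set $V$ is a subset $U$ that minimizes $N(U)+\kappa s(V\setminus U)$.

\begin{lemma}\label{lem:core}
\begin{enumerate}[label=(\alph*),nosep]
\item A $\kappa$-core $U$ of $V$ is $\kappa$-sparse, and $\kappa s(V\setminus U)\le N(V)-N(U)$.
\item If $U$ is $\kappa$-sparse, $H\subseteq U$, and $U'$ is a $2\kappa$-core of $U\setminus H$, then $N(U)-N(U')\le2\kappa s(H)$.
\item Let $U$ be a $\kappa$-core of $V$. Suppose that the players outside a set $B$ can be assigned to options in $V$ with load at most $\kappa s_r/2$ on each $r$. Then the players outside $P(U)$ have total weight at most $2w(B)$, where $w(B)=\sum_{i\in B}w_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
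For (a), compare $U$ with $U\setminus Z$ and with $V$. For (b), let $\delta=N(U)-N(U')$. Sparsity and (a) give $\delta\le\kappa s(H)+\kappa s((U\setminus H)\setminus U')\le\kappa s(H)+\delta/2$. For (c), let $\delta$ be the weight in question. A player outside both $P(U)$ and $B$ is assigned to $V\setminus U$. So (a) gives $\delta\le w(B)+\kappa s(V\setminus U)/2\le w(B)+\delta/2$.
\end{proof}

\paragraph{Unweighted games.}
The main lemma says that one player of high value forces many players of raised value along a single history. Put $D(m,\kappa)=256\kappa m^\gamma$.

\begin{lemma}\label{lem:key}
Consider an unweighted singleton game with nondecreasing latencies. Let $m\ge1$ be an integer, let $\kappa\ge1$, and let $U$ be $\kappa$-sparse with respect to speeds $1\le s_r<\infty$ that satisfy
\[
\ell_r(x+1)-\ell_r(x)\le1/s_r\qquad\text{for all }r\in U\text{ and integers }x\ge0 .
\]
Let $h$ be an admissible history after which all latencies in $U$ are at most $b$. If some continuation of $h$ contains a player of $P(U)$ with value at least $b+D(m,\kappa)$, then some continuation of $h$ contains $m$ players of $P(U)$ with values greater than $b$.
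\end{lemma}

\begin{proof}
We use induction on $m$, for all choices of the other data. Put $D=D(m,\kappa)\ge256$, $X=\lceil D/8\rceil$ and $\theta=b+D/4$. Suppose that the conclusion fails.

An admissible move to $r\in U$ raises $s_r(\ell_r-b)^+$ by at most $1$, and it raises it only if the mover's value exceeds $b$. So after every admissible extension of $h$, the current latencies satisfy
\begin{equation}\label{eq:mass}
\sum_{r\in U}s_r(\ell_r-b)^+<m .
\end{equation}
Call a resource of $U$ \emph{hot} if its current latency exceeds $\theta$. By~\eqref{eq:mass}, the hot resources always have total speed less than $4m/D$.

The player in the hypothesis has an option $r\in U$. If moving there is admissible, apply $(*)$. If it is not, the latency of $r$ already exceeds $b+D-1$. Either way, $r$ reaches latency at least $b+D-1$ in some continuation of $h$. For $m=1$ this contradicts~\eqref{eq:mass}. In general, at least $D-1\ge X$ players join $r$ in this continuation, and the last $X$ of them have values at least $b+D-X\ge b+3D/4$.

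Thus $(h_0,U_0,t_0)=(h,U,b+3D/4)$ satisfies the following conditions for $k=0$.
\begin{enumerate}[label=(\roman*),nosep]
\item The history $h_k$ is an admissible extension of $h$. The set $U_k\subseteq U$ is $2\kappa$-sparse and has no hot resource after $h_k$.
\item We have $t_k\ge b+D/2$, and some continuation of $h_k$ contains $X$ players of $P(U_k)$ with values at least $t_k$.
\end{enumerate}
Given the triples up to index $k$, we construct the next one, with $h_{k+1}$ a proper extension of $h_k$. Since the game is finite, this gives the desired contradiction.

\medskip\noindent\textbf{Step 1: players without cheap options.}
Call a player \emph{fresh} if, when she moves, she has an option in $U_k$ of latency at most $\theta+1$. We claim that the $X$ players in (ii) can be chosen so that none is fresh.

This is clear if no continuation of $h_k$ contains a fresh player of value at least $t_k$. Otherwise take such a player with the largest index, over all continuations, and move her to an option $r\in U_k$ of latency at most $\theta+1$. This is admissible because $\theta+2\le t_k$. By $(*)$, at least $t_k-\theta-2\ge D/4-2\ge X$ later players join $r$, all with values at least $t_k$. They belong to $P(U_k)$, and by maximality none of them is fresh.

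\medskip\noindent\textbf{Step 2: stopping early.}
Follow the continuation from Step~1. At its end, all options in $U_k$ of the $X$ players are hot. By sparsity, the hot resources of $U_k$ then have speed at least $X/(2\kappa)$. Let $h_{k+1}$ be the first history on the way after which the set $H_k$ of hot resources of $U_k$ satisfies
\begin{equation}\label{eq:gain}
s(H_k)\ge X/(4\kappa).
\end{equation}
By (i), it properly extends $h_k$. Let $H^-$ be the set of hot resources of $U_k$ one move earlier, and let $U'$ be a $4\kappa$-core of $U_k\setminus H^-$. By Lemma~\ref{lem:core}(b), $N(U_k)-N(U')\le4\kappa s(H^-)<X$. So one of the $X$ players belongs to $P(U')$. All latencies in $U'$ are at most $\theta+1$ after $h_{k+1}$. As she is not fresh, she has not yet moved. Hence some continuation of $h_{k+1}$ contains a player of $P(U')$ with value at least $t_k$.

\medskip\noindent\textbf{Step 3: accounting.}
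Let $U_{k+1}$ be a $2\kappa$-core of $U_k\setminus H_k$, so that (i) holds for $k+1$. Put
\[
m_k=X+N(U_k)-N(U_{k+1})\qquad\text{and}\qquad t_{k+1}=t_k-D(m_k,4\kappa).
\]
The sets $H_0,\dots,H_k$ are disjoint and hot after $h_{k+1}$, so their total speed $S$ is less than $4m/D$. Let $Z$ be the rest of $U\setminus U_{k+1}$. Summing Lemma~\ref{lem:core}(a) over the rounds, and using that $U$ is $\kappa$-sparse, gives
\[
2\kappa s(Z)\le N(U)-N(U_{k+1})\le\kappa\bigl(S+s(Z)\bigr).
\]
Thus $s(Z)\le S$ and $N(U)-N(U_{k+1})\le2\kappa S$. Also $(k+1)X\le4\kappa S$ by~\eqref{eq:gain}. Therefore
\begin{equation}\label{eq:sum}
\sum_{j=0}^km_j\le6\kappa S<\frac{24\kappa m}{D}<m .
\end{equation}
Since every $m_j$ is at least $D/8$, we obtain
\[
t_0-t_{k+1}=1024\kappa\sum_{j=0}^km_j^\gamma\le1024\kappa\Bigl(\frac D8\Bigr)^{\gamma-1}\frac{24\kappa m}{D}\le\frac{2^{18}\kappa^2m}{D^{3-\gamma}}\,D\le\frac D4 .
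\]
The last step uses $\gamma(3-\gamma)=1$ and $3-\gamma>5/2$, which give $D^{3-\gamma}=(256\kappa)^{3-\gamma}m\ge2^{20}\kappa^2m$. Hence $t_{k+1}\ge b+D/2\ge\theta+1$.

\medskip\noindent\textbf{Step 4: recursion.}
By~\eqref{eq:sum}, $m_k<m$. Steps~2 and~3 allow us to apply the induction hypothesis with $(m_k,4\kappa,U',h_{k+1},t_{k+1})$ in place of $(m,\kappa,U,h,b)$. It yields a continuation of $h_{k+1}$ with $m_k$ players of $P(U')\subseteq P(U_k)$ whose values exceed $t_{k+1}$. By the definition of $m_k$, at least $X$ of them belong to $P(U_{k+1})$. This proves (ii) for $k+1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:poly}]
Let $K=1+D(n+1,2)$. We show that for every $\lambda>0$,
\begin{equation}\label{eq:tail}
\bigl|\{i:L_i(A)>K^d\lambda\}\bigr|\le2\,\bigl|\{i:L_i(O)>\lambda\}\bigr| .
\end{equation}
Integrating over $\lambda$ gives $C(A)\le2K^dC(O)$. Taking $\lambda=\max_iL_i(O)$, with $O$ optimal for the maximum latency, gives the bound for that objective.

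Let $V$ be the set of resources that are used in $O$ and have latency at most $\lambda$ there, and put $s_r=x_r(O)$ for $r\in V$. Replace every latency by $\tilde\ell_r=\max\{1,(\ell_r/\lambda)^{1/d}\}$. This is a common nondecreasing transformation, so our strategies remain an equilibrium. For $r\in V$ we have $\tilde\ell_r(x)=1$ when $x\le s_r$. Moreover, $\tilde\ell_r(x)/x$ is nonincreasing, so for $x\ge s_r$,
\[
\tilde\ell_r(x+1)-\tilde\ell_r(x)\le\tilde\ell_r(x)/x\le1/s_r .
\]
Let $U$ be a $2$-core of $V$, and apply Lemma~\ref{lem:key} to the empty history with $b=1$ and $m=n+1$. Its conclusion is impossible. So every player of $P(U)$ has transformed latency below $K$ in $A$. By Lemma~\ref{lem:core}(c), the number of other players is at most the right side of~\eqref{eq:tail}.
\end{proof}

\paragraph{Weighted games.}
The remaining bounds do not need the recursion.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uni}]
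Let $a=\max_i\alpha_{O_i}$. Put player $i$ in class $k\in\mathbb Z$ if $2^{k-1}<\beta_{O_i}\le2^k$, and in class $-\infty$ if $\beta_{O_i}=0$. Players of class $-\infty$ always have value at most $a$. Let $W_k$ be the total weight of the classes $k$ and higher, and put $t_k=a+\sum_{l\le k}2^lW_l$. We show by induction over the nonempty classes that a player $i$ of class $k$ has value at most $t_k$ after every admissible history.

Suppose not. Move her to $O_i$ and follow the equilibrium. Just after the last arrival at $O_i$ of a player of lower class before $i$, the latency of $O_i$ is at most $t_{k-1}$ by admissibility. If there is no such arrival, use $\alpha_{O_i}\le t_{k-1}$ instead. The players of classes $k$ and higher add at most $2^kW_k$. So the latency after the move of $i$ is at most $t_k$, and the move is admissible. The whole history is then admissible, and the same estimate bounds the final latency of $O_i$ by $t_k$. This contradicts $(*)$.

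Finally, $t_k\le a+4\sum_iw_i\beta_{O_i}\le4C^{\mathrm{uni}}(O)$ for all $k$. Summing over the $n$ players gives the bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:prop}]
Let $Q=C(O)$. Let $\Phi$ be the maximum of $\sum_iw_iv_i$ over all complete admissible histories, where $v_i$ is the value of player $i$ along the history. Then $\Phi\ge C(A)\ge Q$. Define $\eta\ge1$ by $2\Phi=\eta^2Q$. It suffices to show that $\eta=O(n^{1/3})$.

Each value is at least the latency just after the player's move. So the loads of every admissible history satisfy
\begin{equation}\label{eq:energy}
\sum_r\beta_rx_r^2\le2\Phi=\eta^2Q .
\end{equation}
Put $s_r=1/\beta_r\in(0,\infty]$. Fix $T>0$ and let
\[
S=\eta^2Q/T^2,\qquad\omega=\eta Q/T,\qquad\kappa=T/\eta .
\]
Call $r$ \emph{hot} if $\beta_rx_r>T$, and call a player \emph{expensive} if her value exceeds $4T$. All histories below are admissible, so by~\eqref{eq:energy} the hot resources have total speed at most $S$.

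\emph{An expensive player $i$ has weight at most $\omega$.} If $L_i(O)\ge T$, then $w_i\le Q/T\le\omega$. Otherwise $\ell_{O_i}(w_i)<T$. Then either $O_i$ is hot when she moves, or moving there is admissible and $O_i$ becomes hot by $(*)$. In both cases $s_{O_i}\le S$. Hence $w_i^2\le Qs_{O_i}\le QS=\omega^2$.

Let $V=\{r:\alpha_r\le T,\ \beta_r\omega\le T\}$, and let $U$ be a $\kappa$-core of $V$.

\emph{When an expensive player moves, all her options in $U$ are hot.} Otherwise take a counterexample with the largest player index, and move this player to an option $r\in U$ that is not hot. Its latency becomes at most $3T$, so the move is admissible. By $(*)$, later expensive players raise the latency above $4T$. Since $\beta_r\omega\le T$, their total weight exceeds $\omega$. They belong to $P(U)$, and by maximality all their options in $U$ end up hot. So sparsity bounds their weight by $\kappa S=\omega$, a contradiction.

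Now let
\[
B_T=\{i:L_i(O)>\kappa/2\text{ or }\beta_{O_i}\omega>T\}=\bigl\{i:T<2\eta L_i(O)\text{ or }T<\sqrt{\eta Q\beta_{O_i}}\bigr\}.
\]
The profile $O$ assigns the players outside $B_T$ as Lemma~\ref{lem:core}(c) requires. Take a history that attains $\Phi$, with final loads $x$. Each of its expensive players lies outside $P(U)$ or has only hot options in $U$. Hence
\[
\sum_{i:\,v_i>4T}w_i\le2w(B_T)+\frac T\eta\sum_{r:\,\beta_rx_r>T}s_r .
\]
Integrate over $T>0$. By Cauchy--Schwarz, $\sum_iw_i\sqrt{\beta_{O_i}}\le\sqrt{nQ}$. Together with~\eqref{eq:energy}, this gives
\[
\frac{\eta^2Q}{8}=\frac\Phi4\le2\sum_iw_i\Bigl(2\eta L_i(O)+\sqrt{\eta Q\beta_{O_i}}\Bigr)+\frac1{2\eta}\sum_r\beta_rx_r^2\le\frac92\eta Q+2\sqrt{\eta n}\,Q .
\]
Thus $\eta\le72$ or $\eta^3\le1024n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:links}]
We use the list scheduling bound on the maximum latency; compare Hassin and Yovel~\cite{HY}. Let the $m$ links have latency $\alpha+\beta x$, and put $\mu=\min\{m,n\}$, $W=\sum_iw_i$ and $t=\alpha+\beta(W/\mu+w_{\max})$. Whenever a player moves, some link has load at most $W/\mu$.

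No player ever has value above $t$. Otherwise, take one with the largest index and move her to such a link. By $(*)$ a later player of value above $t$ joins her, a contradiction. So $C(A)\le Wt$. On the other hand, $C(O)\ge\alpha W+\beta W^2/\mu$ and $C(O)\ge\beta w_{\max}^2$. These imply $\beta Ww_{\max}\le\sqrt\mu\,C(O)$, and hence $C(A)\le(1+\sqrt n)\,C(O)$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

The advantage of sequential play found for two players in~\cite{BUW} turns into a polynomial disadvantage for many players, even in load balancing. Without weights, a good equilibrium always exists~\cite{M}, so the loss comes from equilibrium selection. With weights and proportional costs, the exponent is larger, and for a given order of play every equilibrium can be bad.

Some questions remain. Our constants are large, and we do not know the least $n$ for which unweighted singleton games exceed the simultaneous bound $5/2$. For proportional costs on parallel links with different latencies, Theorems~\ref{thm:prop} and~\ref{thm:links} place the order between $\sqrt n$ and $n^{2/3}$. Finally, our lower bounds depend on the order of play, and it is open how much a planner gains by choosing that order.

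\end{document}
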